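# A Fast Decision Tree Pruning Algorithm that Generalizes Nearly as Well as Every Local Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Most pruning methods are *local*: they decide whether to delete a subtree from its shape and the class counts at its nodes. We give an algorithm that, for every tree and every distribution, finds a pruning nearly as accurate as that of the best local rule, even if the rule is designed with full knowledge of the distribution. The tree may be grown in any way from $m$ examples, using any tests. With $w\le m$ further examples, the additional error is $O(\sqrt{m/(w\log m)})$ and the running time is $O(m\log m)$. The bound does not depend on the size of the competing pruning. It tends to zero even for prunings of size proportional to $m$, where index of resolvability bounds do not, and even when a vanishing fraction of the data is held out.

We prove that the bound is optimal for every $w\le m$, and determine how it changes when rules may also use the depth of a node. Under a standard cryptographic assumption, no efficient algorithm achieves a rate better than inverse polylogarithmic even against the much smaller family of leaf-score rules, which contains those of C4.5 and CART.

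**Keywords:** Decision Trees, Pruning, Locality, Empirical Bayes, Lower Bounds

## 1 Introduction

We study the question of which method should be used to prune a decision tree $T$ grown from a sample $S$ of $m$ examples. Many methods have been proposed, and experiments have not produced a uniform winner [6, 13]. Schaffer [19] argued that none should be expected, since each method is a bias that suits some problems and not others. Kearns and Mansour [11] emphasized a property of their algorithm that most of these methods share, namely *locality*. The decision at a node uses only the subtree there, the numbers of positive and negative examples in it, and possibly its depth.

Our main result is that one efficient algorithm is asymptotically as good as all local rules at once (Theorem 3). Given $w\le m$ validation examples and a tree with $O(m)$ nodes, it finds a pruning $T^*$ such that, with high probability,

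$$\epsilon(T^*)\le\min_{\Pi}\epsilon(\Pi(T))+O\left(\sqrt{\frac{m}{w\log m}}\right).$$

The minimum is over all local rules $\Pi$ that ignore depth. A rule need not be simple or efficient, and it may be chosen after seeing the tree and the true distribution. If rules may use depth, and $T$ has depth $D\le m$, then $\log m$ becomes $\log(2m/D)$. Both bounds are tight (Theorem 6).

Kearns and Mansour describe a trade-off between pruning with the training sample, which wastes no data, and pruning with a hold-out set, which provides independence. Our results locate this trade-off for the goal of matching every local rule: vanishing additional error is possible if and only if $w$ is of larger order than $m/\log m$.

Two ideas are involved. The first is that a large tree must repeat itself. It can be cut into $O(m/\log m)$ pieces of only a few different types, and a local rule treats the small subtrees in pieces of the same type alike. The second idea addresses a circularity. The best treatment of a type depends on which of its copies survive pruning higher in the tree, and which copies should survive depends on their treatment. We compute a *ranking* of the treatments that is good for every set of survivors simultaneously. One bottom-up pass then finishes the job.

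Earlier guarantees charge for the complexity of the pruning used for comparison. In [11] the charge for a pruning of size $s$ is at least of order $\sqrt{s/m}$. Later work gave charges that adapt to unbalanced trees [12, 20] or to the noise [8, 23], and Helmbold and Schapire [9] gave on-line bounds in terms of $s$. These bounds do not tend to zero when a constant fraction of the sample lies in leaves holding $O(1)$ examples each. That regime does occur: Oates and Jensen [14] found that pruned trees often grow linearly with $m$. Balcan and Sharma [2] study the tuning of pruning rules with a few parameters, from many data sets. We have one data set and no parametric restriction.

Pooling many small decision problems is the idea of Robbins's compound decision theory [18]. Our type of guarantee is modeled on universal prediction and denoising [7, 22] and on instance-optimal distribution estimation [15, 21]. The closest precedent for our rate is the universal predictor of Feder, Merhav and Gutman [7], which also exploits forced repetition at logarithmic scale. Our partition of the tree is a standard device in data structures [1]. The ranking lemma is a discrete relative of the optimality condition for log-optimal portfolios [3].

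Our results are asymptotic, and we have not optimized the constants. They do not improve the earlier bounds when a small pruning is already near-optimal. Like [11], we exclude operations that replace a node by one of its subtrees.

## 2 Framework and Preliminaries

Let $P$ be a distribution on $X\times\{0,1\}$. The *generalization error* of a classifier $h$ is $\epsilon(h)=\mathbf{Pr}_P[h(x)\ne y]$. We are given a binary decision tree $T$ over $X$, with arbitrary tests, and a training sample $S$ of size $m$. The *counts* at a node $v$ are the numbers of examples of $S$ with each label that reach $v$. The *label* of $v$ is the majority label, with ties going to 0.

We write $T_v$ for the subtree rooted at $v$. A *pruning* of $T$ is obtained by replacing some subtrees $T_v$ by leaves, each carrying the label of $v$. Its *size* is its number of internal nodes, and we say that it *keeps* those nodes.

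The *view* of $v$ consists of the shape of $T_v$ and the counts at all its nodes. In the *depth-aware* case it also includes the depth of $v$; in the *depth-blind* case it does not. A *local rule* is an arbitrary set $\Pi$ of views. The pruning $\Pi(T)$ makes a leaf of each topmost node whose view is in $\Pi$.

A bottom-up method usually examines the subtree left by its earlier decisions. By induction that subtree is determined by the view, so such methods are covered. Local rules thus include:

- the rule of [11], with any penalty function;
- pessimistic pruning [16], and the error-based pruning of C4.5 [17] with any confidence level;
- cost-complexity pruning [5], however its parameter is chosen.

Views omit the identities of the tests and the inputs. A rule that could use these to recognize individual nodes could produce every pruning.

Let $M$ be $m$ plus the number of nodes of $T$. If every leaf contains a training example, then $M<3m$. Let $H=1$ in the depth-blind case and $H=1+\mathit{depth}(T)$ in the depth-aware case.

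We also receive a validation sample $V$ of $w$ examples drawn independently from $P$, and independently of $(S,T)$. Except in Section 7 we assume $1\le w\le M$. We write $\hat\epsilon$ for error on $V$. Our upper bound holds for every fixed pair $(S,T)$, so $T$ may depend on $S$ in any way.

The *regret* of a pruning $T'$ is $\epsilon(T')-\min_\Pi\epsilon(\Pi(T))$. Since one may also want a small tree, we fix any $\mu\in[0,1]$ and work with

$$\mathit{cost}(T')=\epsilon(T')+\mu\cdot\mathit{size}(T')/M.$$

We define $\widehat{\mathit{cost}}$ in the same way from $\hat\epsilon$. Taking $\mu=0$ recovers the error. Finally, $z_+=\max\{z,0\}$.

## 3 Description of the Pruning Algorithm

Given a confidence parameter $\delta\in(0,1/2]$, set

$$k=\left\lfloor\tfrac1{16}\log_2(M/H)\right\rfloor,\qquad U=2^{3k},\qquad \lambda=\sqrt{\frac{M/k+\ln(4/\delta)}{w}}.\tag{1}$$

If $k=0$ or $\lambda>1$, the bound we seek is trivial and the algorithm returns $T$. We assume from now on that $k\ge1$ and $\lambda\le1$.

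**Segments.** The *weight* of a node $v$ is the number of nodes of $T_v$ plus the number of training examples reaching $v$. The nodes of weight greater than $k$ form the *trunk*, which contains the root. A maximal subtree outside the trunk is a *twig*. The *load* of a trunk node is one plus the total weight of the twigs attached to it. Each load is at most $2k+1$, and the loads sum to at most $M$.

Fewer than $M/k$ trunk nodes have no child in the trunk, because their subtrees are disjoint. Hence fewer than $M/k$ have two children in the trunk. Cutting just below the latter divides the trunk into at most $2M/k$ downward paths. Divide each path, from the top, into *segments*, ending a segment as soon as its load reaches $k$. Every segment has load at most $3k$, and each path has at most one segment of load less than $k$. The number $N$ of segments therefore satisfies

$$N\le 3M/k\le3\lambda^2w.\tag{2}$$

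For a segment $c$, let $L_c$ be the number of its nodes that are internal in $T$. Only its last node can be a leaf of $T$. Other segments attach only below that last node, and we call them the *children* of $c$. Let $X_c$ be the set of inputs whose last trunk node lies in $c$, and let $w_c$ be the number of validation examples in $X_c$. The sets $X_c$ partition $X$.

**Types and policies.** Encode a twig in preorder, with one symbol per node ("internal" or "leaf"), following each leaf by the labels of its training examples in sorted order. Encode a segment by writing, for each of its nodes in order, a marker followed by the codes of the attached twigs. This gives a string of at most $3k$ symbols over an alphabet of size five. The *type* of the segment is this string, together with the depth of its first node in the depth-aware case. The type determines the views of all attached twigs.

There are $Q\le H6^{3k}$ types. Since $6^3\cdot2^6\cdot4<2^{16}$,

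$$Q\,U^2\,4^k\le M.\tag{3}$$

A *policy* for a type specifies a pruning of each of its twigs. Each type has at most $U$ policies.

**Scores.** Let $e(v)$ be the number of validation examples that reach $v$ and disagree with its label. For an internal node $v$ with children $v',v''$, define its *gain*

$$g(v)=e(v)-e(v')-e(v'')-\mu w/M.$$

If $g(T')$ is the total gain of the nodes kept by $T'$, then by telescoping,

$$w\cdot\widehat{\mathit{cost}}(T')=e(\mathit{root})-g(T').\tag{4}$$

For $0\le p\le L_c$ and a policy $u$, let $G_c(p,u)$ be the total gain of the first $p$ nodes of $c$ and of the nodes that $u$ keeps in the twigs attached to them. Each segment gives rise to two *items*, with scores

$$a_{c,\mathrm{open}}(u)=\lambda G_c(L_c,u),\qquad a_{c,\mathrm{closed}}(u)=\lambda\max_{0\le p\le L_c}G_c(p,u).$$

The open item represents continuing into the children of $c$. The closed item represents keeping nothing in them.

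Changing $u$ changes the number of validation mistakes by at most $w_c$, and the size by at most $3k$. So, for either item $i$ of $c$,

$$r_i:=1+\lambda(w_c+3kw/M)\ \ge\ 1+\max_ua_i(u)-\min_ua_i(u).\tag{5}$$

By (2), the sum over all $2N$ items satisfies

$$\sum_i r_i\le2N+20\lambda w.\tag{6}$$

**Rankings.** A *ranking* $\rho$ for a type numbers its policies $1,2,3,\ldots$. For an item $i$ of that type, define

$$B_i(\rho)=\max_u\{a_i(u)-\rho(u)\},\qquad \phi_i(\rho,u)=(a_i(u)-B_i(\rho))_+.$$

Thus an item may use any policy, but pays the rank of that policy. Its *shortfall* $\phi_i(\rho,u)$ measures how much better it would do if it were given $u$ for free.

The algorithm treats each type separately. Let $r$ be the sum of $r_i$ over the items of the type. Draw

$$J=\left\lceil(U\ln U+\ln(8M/\delta))/\lambda^2\right\rceil$$

of these items independently, choosing $i$ with probability $r_i/r$. For any numbers $f_i$ indexed by the items, let $\mathit{est}(f)$ be $r$ times the average of $f_i/r_i$ over the draws. This is an unbiased estimate of $\sum_if_i$. Start with any ranking $\rho$. While some policy $u$ satisfies

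$$\mathit{est}(\phi(\rho,u))>\mathit{est}(1)+\lambda r,\tag{7}$$

move $u$ to the front of the ranking.

**The bottom-up pass.** With the rankings fixed, compute for each segment, children first,

$$F(c)=\max\Big\{B_{c,\mathrm{closed}},\ \ B_{c,\mathrm{open}}+\sum_{c'\text{ child of }c}F(c')\Big\}.\tag{8}$$

Following the maximizing choices down from the root segment specifies a pruning. This is the output $T^*$.

For intuition, consider a tree with many copies of two one-node splits. The first has leaf counts $(2,0)$ and $(0,1)$, and the second has $(3,0)$ and $(0,1)$. Suppose the lone positive example is usually typical of its leaf in the first split and usually noise in the second. Both splits correct one training mistake at the price of one node, so a size penalty does not distinguish them. Nor can validation at individual nodes do so reliably, since many copies receive no validation example. Pooling the copies settles the matter. The rankings perform this pooling, while letting a segment with strong evidence of its own depart from the consensus.

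The analysis has two parts. We first show that the ranks paid by the segments bound the amount of overfitting to $V$. We then show that, even after paying these ranks, $T^*$ does nearly as well on $V$ as every local rule.

## 4 Uniform Convergence with Ranks

It is convenient to consider classifiers whose behaviors on different segments are unrelated. A *patchwork* $h$ specifies, for each segment $c$, an integer $0\le p_c\le L_c$, a policy $u_c$ and a label $b_c$. Suppose $x\in X_c$, and call the index in $c$ of its last trunk node its *position*. If the position is at most $p_c$, then $x$ enters a twig, and $h$ labels it according to $u_c$. Otherwise $h(x)=b_c$.

Every pruning is a patchwork. Indeed, it keeps an initial portion of each segment, and all inputs of $X_c$ beyond that portion end at one leaf of the pruning. Given a ranking for each type, put $\rho(h)=\sum_c\rho(u_c)$.

**Lemma 1** *With probability at least $1-\delta/2$ over $V$, for every choice of rankings and every patchwork $h$,*

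$$\lambda w\,|\epsilon(h)-\hat\epsilon(h)|\le\rho(h)+12\lambda^2w.$$

**Proof:** Fix the rankings and a sign $s\in\{-1,1\}$, and let

$$Z=\max_h\{s\lambda w(\epsilon(h)-\hat\epsilon(h))-\rho(h)\}.$$

Let $z_1,\ldots,z_w$ be the validation examples, and let $\ell_h(z)$ indicate that $h$ errs on $z$. Introduce an independent copy $z'_1,\ldots,z'_w$ and independent uniform signs $\sigma_t$. By Jensen's inequality and symmetry,

$$\begin{aligned}\mathbf E[e^Z]&\le\mathbf E\exp\max_h\Big\{\lambda\sum_t\sigma_t(\ell_h(z_t')-\ell_h(z_t))-\rho(h)\Big\}\\&\le\mathbf E\exp\max_h\Big\{2\lambda\sum_t\sigma_t\ell_h(z_t)-\rho(h)\Big\}.\end{aligned}\tag{9}$$

The second step splits the maximum into two, each with half of the penalty, and uses convexity.

Condition on the $z_t$. The choices in different segments are unconstrained and involve disjoint sets of signs. The last expectation in (9) is therefore a product over segments.

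Fix a segment $c$, a policy $u$ and a label $b$. Let $R_p$ be the sum of $\sigma_t\ell_h(z_t)$ over the examples in $X_c$ when $h$ uses $(p,u,b)$ there. Write $R_p=R_0+W_p$. Then $W_p$ is a sum, over the examples in positions at most $p$, of $\sigma_t$ times a fixed number in $\{-1,0,1\}$. In particular it is a martingale in $p$.

Both $R_0$ and $W_{L_c}$ are sums of at most $w_c$ independent signs. Hence $\mathbf E[e^{4\lambda R_0}]$ and $\mathbf E[e^{4\lambda W_{L_c}}]$ are at most $e^{8\lambda^2w_c}$. The Cauchy–Schwarz inequality, and Doob's $L^2$ inequality for the submartingale $e^{2\lambda W_p}$, give

$$\mathbf E\Big[\max_pe^{2\lambda R_p}\Big]\le\big(\mathbf E[e^{4\lambda R_0}]\big)^{1/2}\big(4\,\mathbf E[e^{4\lambda W_{L_c}}]\big)^{1/2}\le2e^{8\lambda^2w_c}.$$

Summing over the two labels and over the ranks, the factor for $c$ is at most

$$4e^{8\lambda^2w_c}\sum_{j\ge1}e^{-j}\le e^{1+8\lambda^2w_c}.$$

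Thus $\mathbf E[e^Z]\le e^{N+8\lambda^2w}$.

The logarithm of the number of ways to choose all the rankings is at most $QU\ln U\le3kQU$. This is at most $M/k$, by (3) and $3k^2\le4^k$. Apply Markov's inequality, with a union bound over the rankings and the two signs. With probability at least $1-\delta/2$, every $Z$ is at most

$$N+8\lambda^2w+M/k+\ln(4/\delta)\le12\lambda^2w,$$

by (1) and (2). □

## 5 Analysis of the Pruning Algorithm

We begin with the property of the rankings that removes the circularity described in the introduction.

**Lemma 2** *For each type, the algorithm makes at most $1/\lambda$ moves. For every $V$, with probability at least $1-\delta/2$ over the sampled items, the final rankings have the following property. For every assignment of a policy $u_\tau$ to each type $\tau$,*

$$\sum_\tau\ \sum_{i\text{ of type }\tau}\phi_i(\rho,u_\tau)\le8N+60\lambda^2w.$$

**Proof:** Fix a type. Moving $u$ to the front gives it rank 1 and raises every other rank by at most 1. The new ranking $\rho'$ therefore satisfies

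$$B_i(\rho')\ge\max\{a_i(u),B_i(\rho)\}-1=B_i(\rho)+\phi_i(\rho,u)-1.$$

The operator $\mathit{est}$ is linear and monotone. By (7), each move thus increases $\mathit{est}(B(\rho))$ by more than $\lambda r$. On the other hand, $B_i(\rho)$ always lies between $\min_ua_i(u)-1$ and $\max_ua_i(u)-1$. By (5), $\mathit{est}(B(\rho))$ stays in an interval of length at most $r$. This bounds the number of moves.

Again by (5), the constant 1 and each shortfall $\phi_i(\rho,u)$ lie in $[0,r_i]$. By Hoeffding's inequality, each of the corresponding sums is estimated to within $\lambda r$, except with probability $2e^{-2J\lambda^2}$. There are at most $U\cdot U!+1$ such sums per type, and at most $M$ types. Our choice of $J$ makes all these estimates accurate with probability at least $1-\delta/2$.

In that event, if a type has $t$ items, the failure of (7) at termination gives

$$\sum_i\phi_i(\rho,u)\le t+3\lambda r\qquad\text{for every }u.$$

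Summing over types and using (6) and $\lambda\le1$ gives $2N+3\lambda(2N+20\lambda w)\le8N+60\lambda^2w$. □

Shortfalls are nonnegative, so the same bound holds for every subset of the items. This is why the rankings can be chosen before we know which segments survive.

We can now compare $T^*$ with a class larger than the local rules. Call a pruning $T'$ *homogeneous* if any two twigs that have the same view, and whose roots both belong to $T'$, are pruned in the same way. No restriction is placed on the trunk. Every $\Pi(T)$ is homogeneous, because the view of a twig determines the views of all its nodes.

Assume the events of Lemmas 1 and 2, and let $T'$ be homogeneous. There is a policy $u_\tau$ for each type that agrees with $T'$ on all surviving twigs of segments of that type. For each segment whose first node belongs to $T'$, select its open item if $T'$ keeps all its $L_c$ internal nodes, and its closed item otherwise. Let $I$ be the set of selected items, and let $c_0$ be the root segment. The selection is one of those considered in (8), so $\sum_{i\in I}B_i\le F(c_0)$. Writing $\tau(i)$ for the type of item $i$, Lemma 2 gives

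$$\lambda g(T')\le\sum_{i\in I}a_i(u_{\tau(i)})\le F(c_0)+8N+60\lambda^2w.$$

Let $\rho^*$ be the total rank paid by the segments visited in constructing $T^*$. Then $F(c_0)=\lambda g(T^*)-\rho^*$, and (4) yields

$$\lambda w\big(\widehat{\mathit{cost}}(T^*)-\widehat{\mathit{cost}}(T')\big)\le8N+60\lambda^2w-\rho^*.\tag{10}$$

Represent $T^*$ as a patchwork, giving each unvisited segment the policy of rank 1. By Lemma 1,

$$\lambda w(\epsilon(T^*)-\hat\epsilon(T^*))\le\rho^*+N+12\lambda^2w.\tag{11}$$

Lemma 1 also applies to rankings that put each $u_\tau$ first. Hence

$$\lambda w(\hat\epsilon(T')-\epsilon(T'))\le N+12\lambda^2w.\tag{12}$$

When we add (10), (11) and (12), the term $\rho^*$ cancels. By (2),

$$\mathit{cost}(T^*)-\mathit{cost}(T')\le\frac{10N+84\lambda^2w}{\lambda w}\le114\lambda.$$

It remains to bound the running time. We count arithmetic operations, and assume that the training and validation counts at the leaves are supplied. The gains, segments and types can be found in time $O(M\log M)$. One score $a_i(u)$ takes time $O(k)$.

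Since $w\le M$, we have $1/\lambda^2\le k$, and so $J=O(k^2U\log(M/\delta))$. For one type, computing all scores of the sampled items takes time $O(JUk)$. Each of the at most $\sqrt k$ moves takes time $O(JU)$. Over all types this is $O(QU^2k^3\log(M/\delta))$, which is $O(M\log(M/\delta))$ by (3).

In the final pass, (5) shows that a policy of rank greater than $r_i$ cannot attain $B_i$. By (6), the pass therefore takes time $O(k\sum_ir_i)=O(M\log M)$. We have proved our main theorem.

**Theorem 3** *Fix any tree $T$, training sample $S$ and distribution $P$, and let $1\le w\le M$. The algorithm runs in time $O(M\log(M/\delta))$. With probability at least $1-\delta$, its output is a pruning $T^*$ such that, for every homogeneous pruning $T'$, and in particular for $T'=\Pi(T)$ with $\Pi$ any local rule,*

$$\mathit{cost}(T^*)\le\mathit{cost}(T')+O\left(\sqrt{\frac{M}{w\log(2M/H)}}+\sqrt{\frac{\log(1/\delta)}{w}}\right).\tag{13}$$

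The better guarantees available for small prunings need not be given up. One can reserve half of $V$ to choose between $T^*$ and the output of any other algorithm. By Hoeffding's inequality this choice adds $O(\sqrt{\log(1/\delta)/w})$ to the error.

## 6 Two Further Comparisons

A local rule needs no validation sample, so it could have been applied to a tree grown on all the data. Averaged over sample sizes, this advantage vanishes, with no stability assumption on the growth procedure.

**Corollary 4** *Fix $P$ and any procedure that grows a tree with at most $2m$ nodes from $m$ examples. Let $L(m)$ be the expectation of $\min_\Pi\epsilon(\Pi(T))$ over depth-blind rules, when $T$ and its counts are obtained from all $m$ examples. For large $m_0$, put $w=\lceil m_0/\log^{1/3}m_0\rceil$. Let $A(m)$ be the expected error obtained by growing on $m-w$ examples and running our algorithm with the other $w$, using $\mu=0$ and $\delta=1/m_0$. Then*

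$$\frac1{m_0}\sum_{m=m_0+1}^{2m_0}\big(A(m)-L(m)\big)\le O(\log^{-1/3}m_0).$$

**Proof:** Theorem 3 gives $A(m)\le L(m-w)+O(\log^{-1/3}m_0)$. The sum of $L(m-w)-L(m)$ over the stated range telescopes to at most $w$. □

Our second comparison is with rules that are not local at all. Let $\pi$ be a uniformly random permutation of the twigs that preserves views. Regard $P$ as a distribution on pairs (leaf, label), and let $P^\pi$ be obtained by moving the probability in each twig to its image under $\pi$. Consider a competitor that sees the entire tree and all training counts, and knows the distribution up to this rearrangement. It chooses a pruning without knowing $\pi$.

**Corollary 5** *Let $T'$ be any pruning that does not depend on $\pi$. Let $T^*$ be our output, with $\mu=0$, when $V$ is drawn from $P^\pi$. Then $\mathbf E[\epsilon_{P^\pi}(T^*)]$ exceeds $\mathbf E[\epsilon_{P^\pi}(T')]$ by at most $\delta$ plus the error term in (13).*

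**Proof:** The average $\bar P=\mathbf E[P^\pi]$ is identical on twigs with the same view. For each view, fix a pruning of the twig that is optimal for $\bar P$. Use it in every surviving twig of $T'$ with that view. The result is homogeneous and has no larger error under $\bar P$. Apply Theorem 3 to this pruning under each $P^\pi$, and average. □

## 7 A Matching Lower Bound

We now show that (13) cannot be improved, even for single-variable tests on the hypercube. The bound applies to algorithms that have unlimited time and see all of $S$, $T$ and $V$. The case $w=0$, in which the minimum below is read as 1, covers every method that prunes using the training sample alone.

**Theorem 6** *There are constants $C,c>0$ such that the following holds for all large $m$, all $0\le w\le m$ and all $C\log m\le D\le m$. There is a procedure that grows, from $m$ examples over $\{0,1\}^n$ with $n=m^{O(1)}$, a tree of single-variable tests with at most $m$ nodes and depth at most $D$, with the following property. For every pruning algorithm there is a distribution $P$ such that, when $S$ and $V$ are drawn from $P$, the expected regret against depth-aware rules is at least*

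$$c\min\left\{1,\sqrt{\frac{m}{w\log(2m/D)}}\right\}.$$

*The same statement holds for depth-blind rules, with $\log m$ in place of $\log(2m/D)$.*

**Proof:** The growth procedure will give many nodes distinct views. Below each it will place a split about whose value $S$ says almost nothing.

*The shape.* In the depth-aware case, let

$$q=\lceil\log_2(m/D)\rceil+1,\qquad K=40(q+2),\qquad a=\lfloor m/(2^qK)\rfloor.$$

For large $C$ we have $1\le a\le D/2$. In the depth-blind case, let $a=1$, and let $q$ be the largest integer with $2^qK\le m$, where again $K=40(q+2)$. In both cases put $R=a2^q$, so that $K\le m/R\le3K$.

The top of the tree is a path of $a$ internal nodes, each having a complete binary tree of depth $q$ on its left. The right child of the last path node is an unused leaf. The bottom nodes $v_1,\ldots,v_R$ of the complete trees are called *regions*. Regions at the same depth receive distinct *names* in $\{0,1\}^q$.

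The left child of $v_j$ is a *signal node*, whose two children are leaves. The right child of $v_j$ begins a path of $q$ internal nodes, each with a leaf on its left, and the path ends in a leaf. The whole tree has $R(2q+6)+1\le m$ nodes and depth $a+2q+1\le D$.

*The distributions.* An example has a uniform region $j$ and an independent uniform label $y$. Each node above the regions tests its own variable, and these variables are set so as to route the example to $v_j$.

Each of the $q+2$ internal nodes within a region has a private pool of $4^{30K}\lceil\ln(100m)\rceil$ variables. As $K=O(\log m)$, the total number of variables is polynomial in $m$. Let

$$\beta=\tfrac14\min\{1,\sqrt{R/w}\}.$$

Each variable in the pool of the signal node of region $j$ has its own sign $\sigma\in\{-1,1\}$. On examples from region $j$, it equals $y$ with probability $(1+\beta\sigma)/2$. In all other cases pool variables are uniform bits. They are independent given $(j,y)$. We choose all signs independently and uniformly, and bound the regret averaged over this choice.

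*The growth procedure.* Suppose region $j$ receives $m_j\le30K$ training examples, including at least $q+2$ of each label. Set aside one example of each label, and $q$ further examples whose labels spell the name of the region. At each node, choose the first variable in its pool that does the following.

- At $v_j$, it sends the first two examples left and all others right.
- At the $i$th node of the right-hand path, it sends only the $i$th naming example left.
- At the signal node, it agrees with the label on the first two examples, and on exactly $\lceil m_j/2\rceil$ of all $m_j$ examples of the region.

Call the region *active* if the count conditions hold and all these searches succeed. In an inactive region, every node tests the first variable in the pool of $v_j$.

The number of examples with a given label has mean at least $20(q+2)\ge60$. By Chebyshev's inequality, it falls below $q+2$ with probability less than $0.02$. By Markov's inequality, $m_j>30K$ with probability at most $0.1$. Given the regions and labels of the examples, each candidate variable succeeds independently with probability at least $4^{-30K}$. So some search fails with probability at most $0.01$. Each region is therefore active with probability at least $0.8$.

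*The regret.* Let $\sigma_j$ be the sign of the signal variable chosen in an active region $j$. On a fresh example, every test other than these signal tests is independent of the label. A signal node is reached with probability $1/(2R)$ and, if kept, predicts the value of its variable. Thus every pruning $T'$ satisfies

$$\epsilon(T')=\frac12-\frac{\beta}{4R}\sum_{j}\sigma_j,$$

where the sum is over the active regions whose signal node is kept.

Active regions have distinct views, and every node that is not a region has a subtree of a different size. So some local rule keeps exactly the active signal nodes with $\sigma_j=1$. Relative to this rule, an algorithm loses $\beta/(4R)$ for each active region in which it decides differently.

Condition on $S$, and fix an active region $j$. The likelihood of $S$ factors over the variables, so the signs remain independent. The chosen variable has either as many agreements as disagreements, or one more. The posterior odds of $\sigma_j=1$ are thus 1 or $(1+\beta)/(1-\beta)\le5/3$, and each sign has probability at least $3/8$.

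Condition also on all other signs. The Kullback–Leibler divergence between the two possible laws of $V$ is

$$\frac wR\,\beta\ln\frac{1+\beta}{1-\beta}\le\frac{3\beta^2w}{R}\le\frac3{16}.$$

By Pinsker's inequality their variation distance is less than $1/3$. The algorithm therefore decides wrongly with probability at least $(3/8)(2/3)=1/4$.

The expected regret is at least $0.8\cdot(\beta/4)\cdot(1/4)=\beta/20$, and some fixed choice of signs attains this. Since $R\ge m/(3K)$, the theorem follows. □

Taking $D=m$ shows how little additional information it takes to make the problem impossible. On very deep trees, depth alone lets a rule recognize individual nodes, and constant regret is unavoidable for every $w\le m$.

## 8 A Hardness Result for Leaf-Score Rules

The rules in Theorem 6 read names from subtrees, which no practical method does. One might hope for a fast algorithm with a polynomial rate against more conventional rules.

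A *leaf-score rule* assigns a real score $\psi(n_0,n_1)$ to each pair of counts. Working bottom-up, it prunes a node when its score is at most the sum of the scores of the leaves currently below it. C4.5 uses an upper confidence bound on the number of errors as its score. CART uses $\min\{n_0,n_1\}$ plus a constant.

With unlimited time, a polynomial rate against all these rules is possible. Put $t=\lceil M^{1/4}\rceil$. The decisions at nodes of weight at most $t$ are determined by the signs of at most $M2^t$ linear forms in at most $(t+1)^2$ scores. They therefore have $\exp(O(t^3+t^2\log M))$ possible outcomes. The topmost pruned nodes of larger weight number at most $M/t$. So leaf-score rules produce $\exp(O(M^{3/4}\log M))$ different prunings. When $w=m$ and $M=O(m)$, choosing the best of these on $V$ gives regret $O(m^{-1/8}\sqrt{\log m})$ against this family, by Hoeffding's inequality.

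We show that no efficient algorithm comes close, under the subexponential hardness of learning parity with noise. In that problem one receives pairs $(x,b)$, with $x$ uniform in $\{0,1\}^d$. Either $b$ is an independent uniform sign, or it is a fixed random nonconstant parity $\chi(x)\in\{-1,1\}$, flipped independently with probability $1/4$. The assumption is that, for some $\alpha\in(0,1)$, no algorithm running in time $2^{d^\alpha}$ distinguishes the two cases with advantage $1/2$ for all large $d$. For comparison, the algorithm of Blum, Kalai and Wasserman [4] takes time $2^{O(d/\log d)}$.

**Theorem 7** *Under this assumption, no polynomial-time algorithm has the following guarantee for all large $m$. Given any tree with $O(m)$ nodes and training counts totaling $m$, and $m$ validation examples from any distribution, it outputs with probability at least $2/3$ a labeling of the leaves whose error is within $(\log m)^{-5/\alpha}$ of that of the best leaf-score rule, or smaller.*

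**Proof:** We use the correlation between parities and halfspaces, as Kalai, Klivans, Mansour and Servedio [10] did for agnostic learning. Take $R=2^{\lfloor d^{\alpha/2}\rfloor}$ pairs $(x^j,b_j)$.

For each $j$, build a *block* as follows. The right child of its root is a leaf with counts $(0,20d^2+1)$. The left child is the root of a binary tree with $2d$ leaves, whose counts are

$$(10d+2i-x^j_i,\ 0)\quad\text{and}\quad(10d-2i+x^j_i,\ 0),\qquad i=1,\ldots,d.$$

Every block root has counts $(20d^2,20d^2+1)$, and hence label 1. Join the blocks by a complete binary tree. Then $m=R(40d^2+1)$ and $\log m=\Theta(d^{\alpha/2})$.

Given real numbers $\theta_0,\ldots,\theta_d$, assign the score $\theta_i$ to the counts $(10d+2i-1,0)$, the score 0 to all other leaf counts, and the score $\theta_0$ to the counts of a block root. The remaining internal nodes have counts different from all of these. Give them a score so large that they are never pruned. This rule prunes block $j$ exactly when $\sum_i\theta_ix^j_i\ge\theta_0$.

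Put $\kappa=1/(3\sqrt d)$ and $\beta=\kappa/(800d)$. A validation example goes to the leftmost leaf of a uniformly chosen block $j$, and has label 1 with probability $(1+\beta b_j)/2$. Write $h_j=1$ or $h_j=-1$ according as a classifier predicts 1 or 0 at that leaf. Its error is

$$\frac12-\frac\beta2\,\mathit{corr}(h),\qquad\text{where }\ \mathit{corr}(h)=\frac1R\sum_jh_jb_j.$$

A pruned block has $h_j=1$ and an unpruned block has $h_j=-1$. So leaf-score rules realize every halfspace of $x^j$. Our distinguisher generates $V$, runs the supposed algorithm, and accepts if the output has correlation at least $\kappa/2$.

Suppose first that the $b_j$ come from a parity on $t$ variables. Consider the $\pm1$-valued halfspace that tests whether at least $\lceil t/2\rceil$ of them equal 1. By the identity

$$\sum_{i\ge l}(-1)^i\binom ti=(-1)^l\binom{t-1}{l-1},$$

its correlation with the parity has absolute value

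$$2^{1-t}\binom{t-1}{\lfloor(t-1)/2\rfloor}\ge\frac1{\sqrt{2t}}.$$

Either this halfspace or its negation thus has expected correlation at least $1/(2\sqrt{2d})$ with $b$. By Hoeffding's inequality, its correlation on the $R$ pairs is at least $\kappa$ with probability $1-o(1)$. The assumed regret is $O(d^{-5/2})$, which for large $d$ is less than $\beta\kappa/4=\Theta(d^{-2})$. So we accept with probability at least $2/3-o(1)$.

Now suppose that the $b_j$ are uniform. Given the tree and $V$, they are independent, with some posterior means $\bar b_j$. The expectation $\mathbf E|\bar b_j|$ is the variation distance between the two possible laws of the validation data in block $j$. Their divergence is at most $3\beta^2m/R$, so Pinsker's inequality gives $\mathbf E|\bar b_j|\le8d\beta=\kappa/100$. Given the tree, $V$ and the output, the variance of $\mathit{corr}(h)$ is at most $1/R$. Hence, for large $d$,

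$$\mathbf E|\mathit{corr}(h)|\le\kappa/100+R^{-1/2}\le\kappa/50.$$

By Markov's inequality, we accept with probability at most $1/25$.

The distinguisher has advantage greater than $1/2$ and runs in time $m^{O(1)}=2^{O(d^{\alpha/2})}$, contradicting the assumption. □

Under this assumption, then, the best rate achievable efficiently is inverse polylogarithmic whether one competes with all leaf-score rules or with all local rules. The algorithm of Section 3 attains such a rate against both.
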